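\documentclass[a4paper,10pt]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage[british]{babel}
\usepackage[margin=1.1in]{geometry}
\usepackage{mathtools,amssymb,amsthm,mathrsfs,enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{notation}[theorem]{Notation}
\newtheorem{observation}[theorem]{Observation}

\newcommand{\IR}{\mathbb{R}}
\newcommand{\IP}{\mathbb{P}}
\newcommand{\IE}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\R}{\mathscr{R}}
\newcommand{\wto}{\rightharpoonup}

\title{Short Existence Proofs for Coherent Flows and Stochastic Prediction Equilibria}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
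\maketitle

\begin{abstract}
A dynamic flow is coherent if it obeys both a physical model, given by an edge loading operator, and a behavioural model, given by a set-valued routing operator. The main existence theorem of Graf, Harks and Markl provides such a flow on a finite time horizon if the edge loading is locally bounded and sequentially weakly continuous and the routing is regular with non-empty convex values. We prove this theorem, with unchanged hypotheses, in three short steps from Kakutani's finite-dimensional fixed-point theorem. If both operators are causal, neither convexity nor any fixed-point theorem is needed. We also give short proofs of their results on stochastic prediction equilibria: existence under weak continuity assumptions (together with causality for an infinite horizon), and unique existence for uniformly strictly causal edge loading and causal Lipschitz predictors whose cost differences have bounded densities.
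\end{abstract}

\tableofcontents

\section{Introduction}

In dynamic traffic assignment, drivers react to congestion that their own decisions create. Whether some flow over time is compatible with both the traffic dynamics and the drivers' behaviour is therefore the first question to ask of any model.

Graf, Harks and Markl \cite{GHM24} answered it for many models at once. They encode the dynamics by an edge loading operator and the behaviour by a routing operator, and call a flow \emph{coherent} if it obeys both. Their main existence result \cite[Theorem~3.5]{GHM24} yields coherent flows on finite horizons.\footnote{All references are to the revised arXiv version of \cite{GHM24}, which introduces regular routing operators.} Its principal new application is to \emph{stochastic prediction equilibria}, in which every driver follows a randomly drawn forecast \cite[Theorem~5.14]{GHM24}. This paper gives simpler proofs of both theorems.

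\subsection{Our Contribution}

We take the definitions from \cite{GHM24} and use none of its results.

\begin{enumerate}
\item We prove the main existence theorem under its original boundedness, continuity, regularity and convexity hypotheses (Theorem~\ref{thm:main}). The original proof applies the Kakutani--Fan--Glicksberg theorem to pairs of inflows and outflows in the weak topology. It relies on weak closedness of closed convex sets and on weak compactness and weak metrizability of balls. We keep only the inflows as unknowns and ask only that the right \emph{volume} enters each edge during each of $2^n$ time intervals. Kakutani's theorem in $\IR^d$ solves this problem, and every weak subsequential limit of the solutions is coherent.

\item For causal operators, we replace the second fixed-point argument of \cite[Theorem~3.12]{GHM24} by a finite recursion in which drivers act with a small delay (Theorem~\ref{thm:causal}). This extends coherent flows under the same local continuity hypotheses, without convexity. To reach the horizon $\infty$ we add a mild condition~(L). It holds for stochastic prediction equilibria, and the conclusion can fail without it (Appendix~\ref{app}).

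\item We prove all three parts of \cite[Theorem~5.14]{GHM24} (Theorem~\ref{thm:spe}). For existence under weak continuity, we take weak limits \emph{before} averaging over the random forecast. This removes the max-flow min-cut argument, the measurable selection theorem and the theory of decomposable operators from the proof. Uniqueness, under causality, Lipschitz and density assumptions, follows from a union bound and one contraction in $L^1$.
\end{enumerate}

Section~\ref{sec:model} recalls the model. Section~\ref{sec:finite} contains the complete proof of the main theorem. Sections~\ref{sec:causal} and~\ref{sec:spe} treat causal operators and stochastic prediction equilibria.

\subsection{Related Work}

\paragraph{Existence of dynamic equilibria.}
Zhu and Marcotte \cite{ZM00} and Cominetti, Correa and Larr\'e \cite{CCL15} obtain full-information equilibria from infinite-dimensional variational inequalities. Meunier and Wagner \cite{MW08} use an equilibrium theorem for games with a continuum of players. For adaptive route choice, \cite{GHS20,GHKM23} extend partial equilibria and conclude with Zorn's Lemma. Bayen et al.\ \cite{BKPS19} introduced single-valued routing operators and the contraction approach to their uniqueness, which we follow. We know of no proof of Theorem~\ref{thm:main} other than the one in \cite{GHM24}. Our correspondence is a reduced form of theirs, and our Step~1 is essentially their closedness check.

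\paragraph{Techniques.}
The three devices we use are classical; our contribution is to fit them to this model. Averaging over time intervals is a Galerkin approximation. Han, Friesz and Yao \cite{HFY13} used finite-dimensional approximations for equilibria with departure time choice, and O'Regan \cite{ORe00} gives general fixed-point theorems for weakly sequentially closed maps. Solving a causal equation by inserting a delay is Tonelli's method \cite{Ton30}; see \cite{Cor02} on causal operators. Letting a strategy depend on a player's type, here the forecast, is standard in nonatomic games \cite{Sch73}. Dupont, Petit and S\'eguret \cite{DPS26} recently used such noise-dependent strategies in static congestion games.

\section{Model}\label{sec:model}

\begin{notation}
Fix $p,q\in(1,\infty)$ with $1/p+1/q=1$. Functions that agree almost everywhere are identified, and the norm of a vector of functions is the largest norm of a component. Let $\F$ be the set of non-negative, locally $p$-integrable functions on $\IR$ that vanish on $(-\infty,0)$. For $T\in[0,\infty]$, we write $f|_T$ for the product of $f$ with the indicator function of $[0,T)$, and put $\F_T\coloneqq\{f|_T : f\in\F\}$. We say that $f$ and $g$ \emph{coincide until $T$} if $f|_T=g|_T$. Weak convergence in $L^p$ is denoted by $\wto$.
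\end{notation}

We use the standard fact that a bounded sequence in $L^p$ of a finite measure space has a weakly convergent subsequence \cite[Theorems~3.18 and~4.10]{Bre11}. Testing against indicator functions shows that weak limits of non-negative functions are non-negative.

A network consists of a finite directed graph $(V,E)$ and a finite set $I$ of commodities. Commodity $i$ has a destination $t_i$, reachable from every node, and network inflow rates $u_{v,i}\in\F$. The sets of edges leaving and entering $v$ are $\delta^+(v)$ and $\delta^-(v)$. We abbreviate $\X\coloneqq\F^{E\times I}$ and $\X_T\coloneqq\F_T^{E\times I}$. A \emph{flow} is a pair $f=(f^+,f^-)\in\X^2$ of edge inflow and outflow rates. Its \emph{node inflow} is
\[
W(f)_{v,i}\coloneqq u_{v,i}+\sum_{e\in\delta^-(v)}f^-_{e,i}.
\]

\subsection{Physical Flow Model}

\begin{definition}
An \emph{edge loading operator} is a map $\Phi:\X\to\X$ from inflows to outflows. It is
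\begin{itemize}
\item \emph{locally bounded} if $\sup_{x\in\X}\|\Phi(x)|_T\|_p<\infty$ for every finite $T$;
\item \emph{causal} if $x|_T=x'|_T$ always implies $\Phi(x)|_T=\Phi(x')|_T$;
\item \emph{uniformly strictly causal} if for all $x$ and all finite $T$ there is $T'>T$ such that $x'|_T=x|_T$ implies $\Phi(x')|_{T'}=\Phi(x)|_{T'}$.
\end{itemize}
For finite $T$, define $\Phi_T:\X_T\to\X_T$ by $\Phi_T(x)\coloneqq\Phi(x)|_T$. This map is \emph{sequentially weakly continuous} if $x_n\wto x$ implies $\Phi_T(x_n)\wto\Phi_T(x)$.
\end{definition}

\subsection{Behavioural Model}

A \emph{flow split} is a vector $r$ of measurable functions $r_{e,i}:\IR\to[0,1]$ such that $\sum_{e\in\delta^+(v)}r_{e,i}$ equals $1$ for $v\neq t_i$ and $0$ for $v=t_i$. It turns node inflows $w$ into edge inflows $r\cdot w$, where $(r\cdot w)_{e,i}\coloneqq r_{e,i}w_{v,i}$ for $e\in\delta^+(v)$.

\begin{definition}
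A \emph{routing operator} $\R$ assigns a set $\R(f)$ of flow splits to every flow $f$. It is \emph{causal} if, for every $T$, the set $\{r|_T : r\in\R(f)\}$ depends only on $f|_T$. For finite $T$ and $f\in\X_T^2$, this set is denoted by $\R_T(f)$. We call $\R_T$ \emph{regular} if, for all sequences $f_n\in\X_T^2$, $w_n\in\F_T^{V\times I}$ and $r_n\in\R_T(f_n)$,
\begin{equation}\label{eq:regular}
f_n\wto f,\quad w_n\wto w,\quad r_n\cdot w_n\wto y
\quad\Longrightarrow\quad y=r\cdot w\ \text{ for some } r\in\R_T(f).
\end{equation}
\end{definition}

\begin{definition}
A flow $f$ is \emph{coherent until $T\in[0,\infty]$} if there is some $r\in\R(f)$ with
\begin{equation}\label{eq:coherent}
f^-=\Phi(f^+)\quad\text{and}\quad f^+=r\cdot W(f)\qquad\text{almost everywhere on }[0,T).
\end{equation}
\end{definition}

In \cite{GHM24}, the second equation appears as two conditions: its sum over each $\delta^+(v)$, which is flow conservation, and $f^+_{e,i}=r_{e,i}\sum_{e'\in\delta^+(v)}f^+_{e',i}$. Substituting the former into the latter shows that the two formulations are equivalent.

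\section{Existence}

The inflows determine the outflows, so we treat them as the only unknowns. For finite $T$ and $x\in\X_T$, put
\[
f_x\coloneqq(x,\Phi_T(x)),\qquad
\Gamma_T(x)\coloneqq\{r\cdot W(f_x) : r\in\R_T(f_x)\}\subseteq\X_T.
\]
By \eqref{eq:coherent}, the flow $f_x$ is coherent until $T$ exactly if $x\in\Gamma_T(x)$. If $\Phi$ is locally bounded, then every element of $\Gamma_T(x)$ has $p$-norm at most
\[
B_T\coloneqq\|u|_T\|_p+|E|\cdot\sup_{x'\in\X}\|\Phi(x')|_T\|_p<\infty .
\]

\subsection{Finite Time Horizons}\label{sec:finite}

\begin{theorem}[{\cite[Theorem~3.5]{GHM24}}]\label{thm:main}
Let $T\in[0,\infty)$. Suppose that $\Phi$ is locally bounded, that $\Phi_T$ is sequentially weakly continuous, and that $\R_T$ is regular with non-empty convex values. Then some flow in $\X_T^2$ is coherent until $T$.
\end{theorem}

The only fixed-point theorem in the proof is the following one.

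\begin{theorem}[Kakutani \cite{Kak41}]
Let $K\subseteq\IR^d$ be non-empty, compact and convex. If $F:K\rightrightarrows K$ has a closed graph and non-empty convex values, then $x\in F(x)$ for some $x\in K$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $T=0$, take the zero flow. Let $T>0$ and $\Gamma\coloneqq\Gamma_T$. Each set $\Gamma(x)$ is a linear image of $\R_T(f_x)$, so it is non-empty and convex.

\medskip\noindent
\emph{Step 1: If $x_n\wto x$ in $\X_T$ and $y_n\in\Gamma(x_n)$, then a subsequence of $(y_n)$ converges weakly to an element of $\Gamma(x)$.}
The sequence $(y_n)$ is bounded, so a subsequence has a weak limit $y$. The continuity of $\Phi_T$ gives $f_{x_n}\wto f_x$ and $W(f_{x_n})|_T\wto W(f_x)|_T$. Hence $y\in\Gamma(x)$ by \eqref{eq:regular}.

\medskip\noindent
\emph{Step 2: Discrete time.}
Cut $[0,T)$ into $2^n$ intervals of equal length. Let $K_n$ consist of all $x\in\X_T$ that are constant on each of them and satisfy $\|x\|_p\le B_T$. This is a non-empty compact convex set of finite dimension. Let $\Pi_n$ be the linear map that replaces a function by its mean on each interval. By Jensen's inequality, $\Pi_n$ does not increase the norm, so $x\mapsto\Pi_n\Gamma(x)$ maps $K_n$ to non-empty convex subsets of $K_n$.

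This map has a closed graph. Indeed, let $x_k\to x$ in $K_n$, $y_k\in\Gamma(x_k)$ and $\Pi_ny_k\to a$. By Step~1, a subsequence of $(y_k)$ converges weakly to some $y\in\Gamma(x)$. The means converge along it, so $a=\Pi_ny$. Kakutani's theorem therefore provides, for every $n$,
\[
x_n\in K_n\quad\text{and}\quad y_n\in\Gamma(x_n)\quad\text{with}\quad x_n=\Pi_ny_n .
\]

\medskip\noindent
\emph{Step 3: The limit.}
Along a subsequence, $x_n\wto x\in\X_T$ and, by Step~1, $y_n\wto y\in\Gamma(x)$. Let $\theta=jT/2^m\in[0,T]$ be a grid point. For $n\ge m$, the equation $x_n=\Pi_ny_n$ gives $\int_0^\theta x_n=\int_0^\theta y_n$. In the limit, $\int_0^\theta x=\int_0^\theta y$. Both sides are continuous in $\theta$ and the grid points are dense, so this holds for all $\theta\in[0,T]$. Thus $x=y\in\Gamma(x)$, and $f_x$ is coherent until $T$.
\end{proof}

\begin{remark}
Conversely, Theorem~\ref{thm:main} contains Kakutani's theorem for a map $F$ on the standard simplex $\Delta\subseteq\IR^d$. Take $d$ parallel edges from a source to the destination, unit network inflow on $[0,1)$, and $\Phi=0$. Let $\R(f)$ consist of the constant splits with value in $F(\rho(\int_0^1f^+))$, where $\rho$ is the nearest-point projection onto $\Delta$. Then $\R_1$ is regular, because the constants $r_n$ in \eqref{eq:regular} have a convergent subsequence and $F$ has a closed graph. A flow that is coherent until $1$ has $f^+=r\in F(r)$ on $[0,1)$.
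\end{remark}

\subsection{Causal Operators}\label{sec:causal}

Let $h$ be coherent until a finite time $S$. An \emph{extension} of $h$ is a flow that coincides with $h$ until $S$ and is coherent until some later time. For finite $T>S$, put $X(h,S,T)\coloneqq\{x\in\X_T : x|_S=h^+|_S\}$.

\begin{observation}\label{obs}
Let $\Phi$ and $\R$ be causal. Then coherence of a flow $f$ until $\tau$ depends only on $f|_\tau$. Moreover:
\begin{enumerate}[label=(\alph*)]
\item If $x,x'\in\X_T$ coincide until $\tau$, then so do $f_x$ and $f_{x'}$. Hence every element of $\Gamma_T(x)$ coincides until $\tau$ with some element of $\Gamma_T(x')$.
\item If $x\in X(h,S,T)$, then $f_x$ coincides with $h$ until $S$. Hence $f_x$ is coherent until $S$, and so $\Gamma_T(x)$ meets $X(h,S,T)$.
\end{enumerate}
\end{observation}

To pass from extensions to the horizon $\infty$, we need the following condition.
\begin{enumerate}[label=(L)]
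\item For every $T\in(0,\infty]$, a flow that is coherent until all $T'<T$ is coherent until $T$.
\end{enumerate}
It holds whenever membership in $\R(f)$ is preserved by pasting splits together along countably many time intervals. To see this, take $0=T_0<T_1<\dots$ with limit $T$ and splits $r_k$ witnessing \eqref{eq:coherent} until $T_k$. Then use $r_k$ on $[T_{k-1},T_k)$ and $r_1$ outside $[0,T)$.

The next lemma is a version of \cite[Lemma~3.11]{GHM24}, with a greedy sequence in place of Zorn's Lemma.

\begin{lemma}\label{lem:continue}
Let $\Phi$ be locally bounded and causal, let $\R$ be causal with non-empty values, and assume \textup{(L)}. If every flow that is coherent until a finite time has an extension, then some flow is coherent until $\infty$.
\end{lemma}

\begin{proof}
The flow $f_0\coloneqq0$ is coherent until $T_0\coloneqq0$. Given $f_k$ and $T_k$, let $a_k>0$ be the supremum of all $a\in(0,1]$ for which $f_k$ has an extension coherent until $T_k+a$. Choose an extension $f_{k+1}$ that is coherent until $T_{k+1}\coloneqq T_k+a_k/2$.

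Let $T^*\coloneqq\lim T_k$, and let $f$ coincide with each $f_k$ until $T_k$ and vanish outside $[0,T^*)$. By \eqref{eq:coherent}, we have $\|f|_{\min(\tau,T_k)}\|_p\le B_\tau$ for all $k$ and all finite $\tau$. By monotone convergence, $f$ is a flow. It is coherent until every $T_k$ by causality, and so until $T^*$ by (L). If $T^*$ were finite, $f$ would have an extension until $T^*+a$ for some $a\in(0,1]$. This would also extend every $f_k$, giving $a_k\ge a$ for all $k$ and thus $T^*=\infty$.
\end{proof}

\begin{theorem}[{cf.\ \cite[Theorem~3.12]{GHM24}}]\label{thm:causal}
Let $\Phi$ be locally bounded and causal, and let $\R$ be causal with non-empty values. Suppose that for every flow $h$ coherent until a finite time $S$ there is a finite $T>S$ such that
\begin{enumerate}[label=(\roman*)]
\item $\Phi_T$ is sequentially weakly continuous on $X(h,S,T)$, and
\item implication \eqref{eq:regular} holds for all sequences with $f_n|_S=h|_S$ and $w_n=W(f_n)|_T$.
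\end{enumerate}
Then every such $h$ has an extension that is coherent until $T$. If \textup{(L)} holds as well, then some flow is coherent until $\infty$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:continue}, only the first assertion needs proof. Write $X\coloneqq X(h,S,T)$ and $\Gamma\coloneqq\Gamma_T$. For $\varepsilon>0$, define the delay $D_\varepsilon:X\to X$ by $(D_\varepsilon y)(\theta)\coloneqq y(\theta-\varepsilon)$ for $\theta\in[S,T)$, leaving $y$ unchanged elsewhere. If $y$ and $y'$ coincide until $\tau$, then $D_\varepsilon y$ and $D_\varepsilon y'$ coincide until $\tau+\varepsilon$.

We first solve $y\in\Gamma(D_\varepsilon y)$, by constructing $y_0,y_1,\ldots\in X$ such that
\[
y_{k+1}\in\Gamma(D_\varepsilon y_k)\quad\text{and}\quad y_{k+1}\text{ coincides with }y_k\text{ until }S+k\varepsilon .
\]
Take $y_0\coloneqq h^+|_S$ and obtain $y_1$ from Observation~\ref{obs}(b). Given $y_k$ and $y_{k+1}$, their delays coincide until $S+(k+1)\varepsilon$, so Observation~\ref{obs}(a) supplies $y_{k+2}$. As soon as $S+k\varepsilon\ge T$, we have $y_k=y_{k+1}\in\Gamma(D_\varepsilon y_k)$.

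Now choose $z_n\in X$ with $z_n\in\Gamma(D_{1/n}z_n)$. Since $\|z_n\|_p\le B_T$, we have $z_n\wto z\in X$ along a subsequence. Translation is continuous in $L^q(\IR)$, so for every $\varphi\in L^q(\IR)$,
\[
\int z_n(\theta-\tfrac1n)\,\varphi(\theta)\,\mathrm d\theta=\int z_n(\theta)\,\varphi(\theta+\tfrac1n)\,\mathrm d\theta\longrightarrow\int z\varphi .
\]
Thus $D_{1/n}z_n\wto z$ as well. As in Step~1 above, (i) and (ii) give $z\in\Gamma(z)$, and $f_z$ is the required extension.
\end{proof}

With $S=0$ and $h=0$, this argument proves Theorem~\ref{thm:main} for causal operators without convexity and without a fixed-point theorem.

\section{Stochastic Prediction Equilibrium}\label{sec:spe}

A \emph{predictor} $\hat C$ assigns a real cost $\hat C_P(\theta,f)$ to every simple path $P$, time $\theta$ and flow $f$. It is \emph{causal} if, for all $P$ and $T$, the function $\hat C_P(\cdot,f)|_T$ depends only on $f|_T$. Each commodity $i$ draws its predictor from a probability space $(\Omega_i,\IP_i)$. As in \cite{GHM24}, the maps $(\theta,\hat C)\mapsto\hat C_P(\theta,f)$ are assumed to be jointly measurable.

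Fix a commodity $i$ and a node $v\ne t_i$; we suppress these two indices. The \emph{active set} $\tilde E(f)\subseteq\delta^+(v)$ consists of the first edges of the simple $v$-$t_i$-paths that minimize $\hat C_P(\theta,f)$. It is a non-empty set that depends measurably on $(\theta,\hat C)$. For $M\subseteq\delta^+(v)$, the probability $\pi_M(f)\coloneqq\IP(\tilde E(f)=M)$ is then a measurable function of $\theta$. The drivers with active set $M$ may spread over $M$ in any way. That is, we require measurable functions $r_{M,e}\ge0$, for $e\in M\subseteq\delta^+(v)$, with
\begin{equation}\label{eq:spe}
\sum_{e\in M}r_{M,e}=\pi_M(f)\quad\text{for all }M,\qquad r_e=\sum_{M\ni e}r_{M,e}\quad\text{for all }e\in\delta^+(v).
\end{equation}

\begin{definition}
Let $\R(f)$ be the set of flow splits that satisfy \eqref{eq:spe} for all $i$ and all $v\neq t_i$. A \emph{stochastic prediction equilibrium} (SPE) until $T$ is a flow that is coherent until $T$ for $\Phi$ and this operator $\R$.
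\end{definition}

\begin{theorem}[{\cite[Theorem~5.14]{GHM24}}]\label{thm:spe}
Let $\Phi$ be locally bounded. All assumptions on predictors below are made for every $\IP_i$ and all paths.
\begin{enumerate}[label=(\roman*)]
\item Let $T$ be finite and $\Phi_T$ sequentially weakly continuous. Suppose that, for almost all $\hat C$ and almost all $\theta<T$, weak convergence $f_n\wto f$ in $\X_T^2$ implies $\hat C_P(\theta,f_n)\to\hat C_P(\theta,f)$. Then there is an SPE until $T$.
\item If the assumptions of \textup{(i)} hold for every finite $T$, and $\Phi$ and almost all $\hat C$ are causal, then there is an SPE until $\infty$.
\item Let $\Phi$ be uniformly strictly causal and almost all $\hat C$ causal. Suppose that, for some $\beta$, the difference $\hat C_P(\theta,f)-\hat C_Q(\theta,f)$ has a density bounded by $\beta$ for all $P\ne Q$, all $f$ and almost all $\theta$. Suppose also that for every finite $T$ there is $L_T$ such that $f\mapsto\hat C_P(\theta,f)$ is $L_T$-Lipschitz on $(\X_T^2,\|\cdot\|_1)$ for almost all $\hat C$ and almost all $\theta\in[0,T]$. Then there is exactly one SPE until $\infty$.
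\end{enumerate}
\end{theorem}

In \cite{GHM24}, part (iii) also assumes that $\Phi$ is essentially bounded and that $u$ is locally essentially bounded; we need neither. We apply the hypotheses to countably many flows at a time, so by Fubini's theorem the order of the two ``almost all'' quantifiers is immaterial.

We start by describing $\R$ through the choices of individual drivers. A \emph{best response} to $f$ is a measurable map $\sigma$ from $\IR\times\Omega$ to the probability vectors on $\delta^+(v)$ such that $\sigma_e=0$ almost everywhere on $\{e\notin\tilde E(f)\}$. One example is the uniform distribution $\sigma^0$ on $\tilde E(f)$. We write $\IE$ for integration over $\Omega$.

\begin{lemma}\label{lem:response}
A vector $(r_e)_{e\in\delta^+(v)}$ satisfies \eqref{eq:spe} if and only if it equals $\IE\sigma$ for a best response $\sigma$ to $f$.
\end{lemma}

\begin{proof}
Given $\sigma$, take $r_{M,e}\coloneqq\IE[\sigma_e\mathbf 1_{\tilde E(f)=M}]$. Conversely, given $(r_{M,e})$, define $\sigma$ on $\{\tilde E(f)=M\}$ as follows. At times with $\pi_M(f)>0$, put $\sigma_e\coloneqq r_{M,e}/\pi_M(f)$ for $e\in M$ and $\sigma_e\coloneqq0$ for $e\notin M$. At all other times, put $\sigma\coloneqq\sigma^0$. Since $r_{M,e}$ vanishes wherever $\pi_M(f)$ does, $\IE\sigma_e=\sum_{M\ni e}r_{M,e}$.
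\end{proof}

In particular, $\R$ has non-empty convex values.

\begin{lemma}\label{lem:regular}
Under the assumption on the predictors in Theorem~\ref{thm:spe}\textup{(i)}, the operator $\R_T$ is regular.
\end{lemma}

\begin{proof}
Take sequences as in \eqref{eq:regular}. We may construct $r$ separately for each pair $(v,i)$. For $v=t_i$, the relevant components of $r_n$, and hence of $y$, are zero. So fix $v\ne t_i$ and consider only the components belonging to $(v,i)$.

On $[0,T)$, write $r_n=\IE\sigma_n$ with a best response $\sigma_n$ to $f_n$. The functions $z_n\coloneqq\sigma_nw_n$ are bounded in $L^p([0,T)\times\Omega)$, so $z_n\wto z\ge0$ along a subsequence. Bounded linear maps preserve weak limits. Hence $\sum_ez_{n,e}=w_n$ and $\IE z_n=r_nw_n$ yield
\[
\sum_ez_e=w\qquad\text{and}\qquad\IE z=y .
\]

We claim that $z_e=0$ almost everywhere on $\{e\notin\tilde E(f)\}$. Let $N_m\subseteq[0,T)\times\Omega$ be the set on which $e\notin\tilde E(f_n)$ for all $n\ge m$. Then $\int_{N_m}z_e=\lim_n\int_{N_m}z_{n,e}=0$, so $z_e$ vanishes almost everywhere on $\bigcup_mN_m$. At almost every point $(\theta,\hat C)$, the finitely many path costs converge. If $e\notin\tilde E(f)$ at such a point, then some path is strictly cheaper under $f$ than all paths starting with $e$. This remains true under $f_n$ for large $n$, so the point lies in some $N_m$. The claim follows.

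Put $\sigma\coloneqq z/w$ where $w>0$, and $\sigma\coloneqq\sigma^0$ elsewhere. This is a best response to $f$ with $\sigma w=z$, and so $(\IE\sigma)\,w=y$. Lemma~\ref{lem:response} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:spe}]
Part (i) follows from Lemma~\ref{lem:regular} and Theorem~\ref{thm:main}.

The constraints \eqref{eq:spe} are pointwise in time, so their solutions can be pasted and (L) holds. In (ii) and (iii), $\R$ is also causal. Indeed, if $f|_\tau=g|_\tau$, then $\pi_M(f)|_\tau=\pi_M(g)|_\tau$ by Fubini's theorem. Following an element of $\R(f)$ on $[0,\tau)$ and an element of $\R(g)$ elsewhere therefore gives an element of $\R(g)$. Part (ii) now follows from Lemma~\ref{lem:regular} and Theorem~\ref{thm:causal}. We prove (iii) in three steps.

\medskip\noindent
\emph{A pointwise estimate.}
At almost all times, ties between paths have probability zero. Thus $\R(f)$ has a single element $r(f)$, with $r_e(f)=\IP(e\in\tilde E(f))$. Let $T'$ be finite, $f,g\in\X_{T'}^2$ and $\varepsilon\coloneqq L_{T'}\|f-g\|_1$. Passing from $f$ to $g$ moves each path cost by at most $\varepsilon$. The active set can therefore change only if two costs under $f$ are within $2\varepsilon$ of each other. If $N$ is the number of simple paths and $\kappa\coloneqq4N^2\beta L_{T'}$, then for almost all $\theta\in[0,T')$,
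\begin{equation}\label{eq:lip}
|r_e(f)(\theta)-r_e(g)(\theta)|\le\sum_{P\neq Q}\IP\bigl(|\hat C_P(\theta,f)-\hat C_Q(\theta,f)|\le2\varepsilon\bigr)\le\kappa\,\|f-g\|_1 .
\end{equation}

\medskip\noindent
\emph{Existence.}
Let $h$ be an SPE until a finite time $S$. Choose a finite $T'>S$ such that $x|_S=h^+|_S$ implies $\Phi(x)|_{T'}=\Phi(h^+)|_{T'}$, and put $\bar w\coloneqq W(h^+,\Phi(h^+))$. With $\kappa$ as above, choose $T\in(S,T']$ such that $\kappa\int_S^T\bar w_{v,i}\le\frac12$ for all $v$ and $i$. The set
\[
Y\coloneqq\{x\in X(h,S,T) : x_{e,i}\le\bar w_{v,i}\text{ for all }v,\ i\text{ and }e\in\delta^+(v)\}
\]
contains $h^+|_S$ and is closed in $L^1$. All flows $f_x$ with $x\in Y$ have the same outflow $\Phi(h^+)|_T$. The only element of $\Gamma_T(x)$ is therefore $\gamma(x)\coloneqq r(f_x)|_T\cdot\bar w$, and it lies in $Y$ by Observation~\ref{obs}(b). Since $\gamma(x)$ and $\gamma(x')$ can differ only on $[S,T)$, estimate \eqref{eq:lip} gives
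\[
\|\gamma(x)-\gamma(x')\|_1\le\kappa\,\|x-x'\|_1\cdot\max_{v,i}\int_S^T\bar w_{v,i}\le\tfrac12\|x-x'\|_1 .
\]
By Banach's theorem, this contraction of a non-empty complete metric space has exactly one fixed point $x$. The flow $f_x$ extends $h$, so Lemma~\ref{lem:continue} yields an SPE until $\infty$.

\medskip\noindent
\emph{Uniqueness.}
Suppose that $h\ne g$ are SPE until $\infty$, and let $S<\infty$ be the largest time until which they coincide. Construct $T$, $Y$ and $\gamma$ from $h$ and $S$ as above. Then $g^-|_T=h^-|_T=\Phi(h^+)|_T$. By \eqref{eq:coherent} and causality, both $g^+|_T$ and $h^+|_T$ lie in $Y$ and are fixed by $\gamma$. Hence $g$ and $h$ coincide until $T>S$, a contradiction.
\end{proof}

\section{Conclusion}

Under the hypotheses of Theorem~\ref{thm:main}, a coherent flow arises as a weak limit of solutions to finite-dimensional problems. For causal operators, a finite recursion provides the approximations instead. Weakly continuous random predictors fit into this scheme because the property of using only active edges survives weak limits on the product of time and forecasts.

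\paragraph{Open Questions.}
Both approximations converge only weakly and along subsequences. It would be useful to identify set-valued routing operators for which the whole sequence converges, and to bound the resulting error in the cumulative flows.

\begin{thebibliography}{GHKM23}

\bibitem[BKPS19]{BKPS19} A.~Bayen, A.~Keimer, E.~Porter and M.~Spinola. Time-continuous instantaneous and past memory routing on traffic networks: a mathematical analysis on the basis of the link-delay model. \emph{SIAM J. Appl. Dyn. Syst.} 18 (2019), 2143--2180.

\bibitem[Bre11]{Bre11} H.~Brezis. \emph{Functional Analysis, Sobolev Spaces and Partial Differential Equations}. Springer, 2011.

\bibitem[CCL15]{CCL15} R.~Cominetti, J.~Correa and O.~Larr\'e. Dynamic equilibria in fluid queueing networks. \emph{Oper. Res.} 63 (2015), 21--34.

\bibitem[Cor02]{Cor02} C.~Corduneanu. \emph{Functional Equations with Causal Operators}. Taylor \& Francis, 2002.

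\bibitem[DPS26]{DPS26} A.~Dupont, Q.~Petit and A.~S\'eguret. Non-potential congestion games with a continuum of players. arXiv:2610.18035, 2026.

\bibitem[GHKM23]{GHKM23} L.~Graf, T.~Harks, K.~Kollias and M.~Markl. Prediction equilibrium for dynamic network flows. \emph{J. Mach. Learn. Res.} 24(310) (2023), 1--33.

\bibitem[GHM24]{GHM24} L.~Graf, T.~Harks and M.~Markl. Stochastic prediction equilibrium for dynamic traffic assignment. arXiv:2409.12650, 2024, revised version.

\bibitem[GHS20]{GHS20} L.~Graf, T.~Harks and L.~Sering. Dynamic flows with adaptive route choice. \emph{Math. Program.} 183 (2020), 309--335.

\bibitem[HFY13]{HFY13} K.~Han, T.~L.~Friesz and T.~Yao. Existence of simultaneous route and departure choice dynamic user equilibrium. \emph{Transp. Res. Part B} 53 (2013), 17--30.

\bibitem[Kak41]{Kak41} S.~Kakutani. A generalization of Brouwer's fixed point theorem. \emph{Duke Math. J.} 8 (1941), 457--459.

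\bibitem[MW08]{MW08} F.~Meunier and N.~Wagner. Dynamic assignment: there is an equilibrium! arXiv:0810.2486, 2008.

\bibitem[ORe00]{ORe00} D.~O'Regan. Fixed point theorems for weakly sequentially closed maps. \emph{Arch. Math. (Brno)} 36 (2000), 61--70.

\bibitem[Sch73]{Sch73} D.~Schmeidler. Equilibrium points of nonatomic games. \emph{J. Stat. Phys.} 7 (1973), 295--300.

\bibitem[Ton30]{Ton30} L.~Tonelli. Sulle equazioni funzionali del tipo di Volterra. \emph{Bull. Calcutta Math. Soc.} 20 (1930), 31--48.

\bibitem[ZM00]{ZM00} D.~Zhu and P.~Marcotte. On the existence of solutions to the dynamic user equilibrium problem. \emph{Transp. Sci.} 34 (2000), 402--414.

\end{thebibliography}

\appendix

\section{Comments on Theorems 3.12 and 3.21 of [GHM24]}\label{app}

Two examples explain where we depart from \cite{GHM24}. Neither affects the truth of Theorems~3.5 and~5.14 there. Both use one commodity, two parallel edges $a,b$ from a source $s$ to the destination, network inflow $u_s=1$ on $[0,\infty)$, and $\Phi=0$.

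\paragraph{Condition (L) cannot be omitted.}
Let $\R(f)$ consist of all splits $r$ for which $r_a$ and $f_a^+$ do \emph{not} coincide until $\infty$. Any split can be altered after a finite time $T$ so that it belongs to $\R(f)$. Hence $\R$ is causal, and $\R_T(f)$ is the convex set of all truncated splits. The operator $\R_T$ is regular, since the conclusion of \eqref{eq:regular} only says that $y\ge0$ and $y_a+y_b=w_s$. Yet coherence until $\infty$ would require $f_a^+=r_a$ on $[0,\infty)$ for some $r\in\R(f)$, which is impossible. The infinite-horizon conclusion of \cite[Theorem~3.12]{GHM24} therefore needs a hypothesis such as (L).

\paragraph{A Lipschitz bound in $L^1$ does not give uniqueness.}
Let $\R(f)$ consist of the single split with $r_a(f)=\min(f_a^+,1)$. This operator is causal and $1$-Lipschitz from $L^1$ to $L^1$, so the hypotheses of \cite[Theorem~3.21]{GHM24} hold as stated. However, every flow with $f^-=0$ and $f_a^++f_b^+=u_s$ is coherent until $\infty$. In \cite{GHM24}, uniqueness of SPE is deduced from that theorem. Our proof instead uses the pointwise bound \eqref{eq:lip}, which yields a small contraction factor on short intervals. A bound of this form already appears within the proof of \cite[Lemma~5.11]{GHM24}.

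\end{document}
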